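\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}

\title{An Exact ID-Space Threshold for Fair Leader Election\\ against an Adaptive Cheater}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the size $n$ of a network is unknown, a rational agent can try to win a leader election by posing as several agents, at the risk that one of its fake ids is already in use. Bank, Sulamy and Waserman showed that for a large id space of size $L$, with $n$ uniform on $[t,L]$, the least $t$ that deters this lies between $0.2L$ and $0.21L$. Their cheater fixes its fake ids before the run, and they left open the case in which it chooses them during the run.

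For the same prior and every $L\ge 10^6$, we determine the threshold exactly against all strategies of a single, computationally unbounded cheater, in synchronous $2$-connected networks of unknown topology. It equals $\lceil cL-\delta+O(1/L)\rceil$, where $c=0.203187\ldots$ and $\delta\approx0.7193$. From this value on, an explicit algorithm with polynomial cost is in equilibrium, and below it no fair algorithm is. Both statements allow a failure probability of $1/(L+3)!$, which can be removed if agents may send random real numbers. In contrast, on some topologies an algorithm that starts by flooding the ids needs $t>L-2L^{3/4}$.
\end{abstract}

\section{Introduction}

In fair Leader Election, each of the $n$ agents in a network should become the leader with probability $1/n$. If the agents are rational and want to win, the algorithm must also be in equilibrium: following it should be a best response when everyone else does. When $n$ is unknown, the main obstacle is duplication, or the Sybil attack \cite{Douceur}. An agent that passes for two agents almost doubles its chance of winning.

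A limited id space makes this risky, because a fake id may belong to a real agent. Bank, Sulamy and Waserman \cite{BSW} asked how crowded the id space must be for the risk to outweigh the gain. They took ids from $[1,L]$ and a uniform prior $n\sim U[t,L]$, and placed the minimal \emph{threshold} $t$ between $0.2L$ and $0.21L$ for sufficiently large $L$.

That result concerns a restricted cheater, who fixes the number of duplicates and their ids before any message is sent, and whose duplicates then receive their fair share. An actual cheater can wait. Duplicates deep inside the part of the network that it simulates need not be named until later rounds. By then it may know which ids are free and how large the network is. The second open problem of \cite{BSW} asks whether such adaptive behavior raises the threshold.

We show that it raises the threshold drastically for the natural way of starting an algorithm, and not at all for the best algorithm. All results below are for a single cheater whose only goal is to be elected, synchronous $2$-connected networks, a uniform prior on $n$, and $L\ge10^6$. Algorithms may fail with probability at most $1/(L+3)!$.

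\begin{itemize}
\item \emph{An optimal algorithm.} There is an integer $t^*(L)$ such that our algorithm is in equilibrium against every deviation when $t\ge t^*(L)$, and no fair algorithm is in equilibrium when $t<t^*(L)$ (Corollary~\ref{cor:main}). The algorithm needs no knowledge of the topology and no cryptographic assumption.

\item \emph{The exact threshold.} We characterize $t^*(L)$ by one inequality and show that $t^*(L)=\lceil cL-\delta+\theta\rceil$, with explicit constants $c,\delta$ and $|\theta|\le100/L$ (Theorem~\ref{thm:threshold}). For example, $t^*(10^6)=203188$.

\item \emph{An upper bound on $n$.} For the prior $U[t,\beta]$ with $t+4\le\beta\le L$, an equilibrium exists if an explicit quantity $\Delta(t,\beta)$ is positive, and none exists if it is negative (Theorem~\ref{thm:main}). This settles the fifth open problem of \cite{BSW} for Leader Election, apart from ties and ranges of at most four values.

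\item \emph{An adaptive attack.} If an algorithm starts by flooding the ids, then on some topologies it is out of equilibrium for every $t\le L-2L^{3/4}$ (Proposition~\ref{prop:flood}).
\end{itemize}

The algorithm combines three ideas. First, the network is mapped using random tags in place of ids. Within two rounds, before it has learned anything about $n$, the cheater must choose between no duplicate, exactly one, and at least two. In the last case it may still adjust their number after learning $n$, but we show that this does not repay the risk of the second duplicate. Second, ids are secret-shared, which hides them from every cheater and binds any cheater that poses as at most $t-2$ nodes. Third, ids are released gradually, in an order that forces a larger cheater to name many fake ids while it knows few real ones.

\subsection{Related Work}

Leader Election for rational agents was introduced by Abraham, Dolev and Halpern \cite{ADH}, from whom we take the rule of electing by a sum of random numbers. Afek, Ginzberg, Landau Feibish and Sulamy \cite{AGLS} gave Wake-Up and Knowledge Sharing building blocks for $2$-connected networks. Yifrach and Mansour \cite{YM} studied coalitions in asynchronous networks, with the ids known in advance.

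Afek, Mansour, Rafaeli and Sulamy \cite{AMRS} studied duplication when id collisions can be ignored. In that case fair Leader Election with the prior $U[t,\beta]$ has an equilibrium exactly when $\beta\le t+1$. The closest work to ours is \cite{BSW}. We use its model and its formula for the payoff of a duplication fixed in advance, and the constant $c$ is implicit in its asymptotic estimates. Our lower bound is the splitting attack of \cite{AMRS,BSW}. The main new result is the matching algorithm against unrestricted deviations. We know of no earlier analysis of adaptive duplication with a limited id space.

The tools inside the algorithm are standard. We use Shamir's secret sharing \cite{Shamir}, broadcast with abort by comparing received values \cite{GL}, and Chaum's random pads on links \cite{Chaum}. Such pads give privacy whenever the honest nodes remain connected; see also \cite{GKC}. The gradual release of secrets goes back to Blum \cite{Blum}. Sending an input privately to witnesses on a ring appears in the Knowledge Sharing algorithm of \cite{AMRS}, which tolerates a cheater posing as at most $n$ agents. Here the cheater may pose as nearly $4n$ agents.

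\section{Model}

The network is a simple $2$-vertex-connected graph $G$ on $n$ agents with distinct ids from $\{1,\dots,L\}$. All agents start together and communicate in synchronous rounds over private links. The messages of a round are sent before any of them is received. Agents have private coins and unlimited computing power.

An agent initially knows its id, its links, and integers $3\le t\le\beta\le L$ with $t\le n\le\beta$. The model of \cite{BSW} is the case $\beta=L$. Given what it initially knows, each agent holds a \emph{belief} of the following form:
\begin{itemize}
\item $n$ is uniform on $\{t,\dots,\beta\}$;
\item given $n$, the topology has an arbitrary distribution consistent with the agent's degree;
\item given the topology, the other agents hold uniformly random distinct ids among the other $L-1$ values.
\end{itemize}
We write $w=\beta-t+1$.

\subsection{Leader Election}

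Each agent outputs $0$ or $1$, or \emph{aborts} by outputting $\bot$. Agent $a$ \emph{wins} if it outputs $1$ and all other agents output $0$. As in \cite{BSW}, its utility is $1$ if it wins and $0$ otherwise.

\begin{definition}[Fairness]
An algorithm is \emph{$\eps$-fair} if, on every network with $t\le n\le\beta$ and for every assignment of ids, each agent wins with probability between $(1-\eps)/n$ and $1/n$ when all agents follow it.
\end{definition}

Throughout, $0\le\eps\le1/(L+3)!$. An exactly fair algorithm is $\eps$-fair for every such $\eps$.

\subsection{Equilibrium}

A \emph{strategy} chooses an agent's messages and output as an arbitrary function of its initial knowledge, its coins, and the messages it has received.

\begin{definition}[Equilibrium]
An algorithm is \emph{in equilibrium} if no agent has a strategy that raises its probability of winning, under its belief, when all other agents follow the algorithm.
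\end{definition}

This also rules out a profitable step after any history that has positive probability, since an agent could follow the algorithm up to that history and deviate there. We call the deviating agent the \emph{cheater} and the other agents \emph{honest}. By $2$-connectivity, the honest agents induce a connected graph.

\subsection{Duplication}

We put no restriction on when or how the cheater creates duplicates. The payoff of a non-adaptive duplication, from \cite{BSW}, serves as a benchmark. If $n=x$, then $m$ distinct fake ids fixed in advance are all unused with probability $p_m(x)$. The resulting chance of winning an exactly fair election is $g_m(x)$ whenever $x+m\le\beta$, where
\[
p_m(x)=\frac{\binom{L-x}{m}}{\binom{L-1}{m}},\qquad
g_m(x)=p_m(x)\,\frac{m+1}{x+m}\qquad(0\le m\le L-1).
\]
In particular, $g_0(x)=\frac1x$ and $g_1(x)=\frac{2(L-x)}{(L-1)(x+1)}$.

\section{Solution Basis}

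Our results are stated through the advantage of honest play over a single duplication:
\begin{equation}\label{eq:delta}
\Delta(t,\beta)=\sum_{x=t}^{\beta}\frac1x-\sum_{x=t}^{\beta-1}g_1(x)
=\frac1t-\frac1{L-1}\sum_{x=t}^{\beta-1}\frac{L+1-2x}{x+1}.
\end{equation}
Since $(L-1)\,L!\,\Delta(t,\beta)$ is an integer,
\begin{equation}\label{eq:gap}
\Delta(t,\beta)\ne0\quad\Longrightarrow\quad|\Delta(t,\beta)|>\frac1{(L+1)!}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $L\ge10^6$, $3\le t\le\beta\le L$ and $0<\eps\le1/(L+3)!$. The following hold for all beliefs allowed by the model.
\begin{enumerate}
\item[(a)] If $\Delta(t,\beta)<0$, then no $\eps$-fair algorithm is in equilibrium.
\item[(b)] If $\Delta(t,\beta)>0$, and $\beta\ge t+4$ or $t\ge0.34L$, then the algorithm of Section~\ref{sec:alg} is $\eps$-fair and in equilibrium. It takes $O(L^3)$ rounds, with messages of length polynomial in $L$ and $\log(1/\eps)$.
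\end{enumerate}
If agents can draw and send uniform real numbers, then the fairness and equilibrium claims of (b) also hold for $\eps=0$, and $\Delta(t,\beta)\ge0$ suffices.
\end{theorem}

Let $H_k=\sum_{i=1}^k1/i$. Let $c=0.20318786\ldots$ be the root in $(0,\frac12)$ of $\ln(1/c)=2(1-c)$, and put
\[
\delta=\frac{(1-3c)(3-4c)}{2(1-2c)}\approx0.7193 .
\]

\begin{theorem}\label{thm:threshold}
Let $L\ge10^6$, and let $t^*(L)$ be the least integer $t\ge3$ with
\[
(L+3)(H_L-H_t)<2(L-t)+\frac{L-1}{t}.
\]
Then $\Delta(t,L)<0$ for $3\le t<t^*(L)$, and $\Delta(t,L)>0$ for $t^*(L)\le t\le L$. Moreover,
\[
\Big\lceil cL-\delta-\frac{100}L\Big\rceil\le t^*(L)\le\Big\lceil cL-\delta+\frac{100}L\Big\rceil .
\]
\end{theorem}

When $\beta=L$, one of the two side conditions in Theorem~\ref{thm:main}(b) always holds. The two theorems therefore give the following.

\begin{corollary}\label{cor:main}
Let $L\ge10^6$, $n\sim U[t,L]$ and $0<\eps\le1/(L+3)!$. An $\eps$-fair Leader Election algorithm in equilibrium exists if and only if $t\ge t^*(L)$.
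\end{corollary}

We prove Theorem~\ref{thm:main}(a) next and Theorem~\ref{thm:main}(b) in Section~\ref{sec:le}. Theorem~\ref{thm:threshold} is proved in Section~\ref{sec:bounds}, independently of both.

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The cheater picks one fake id and divides its links into two nonempty groups. It simulates two adjacent agents, one for each group, and outputs $1$ if either of them does. Splitting a node in this way preserves $2$-connectivity. So if $n=x\le\beta-1$ and the fake id is unused, the run is an honest run on a valid network of size $x+1$.

The cheater thus wins with probability at least $\frac{1-\eps}w\sum_{x=t}^{\beta-1}g_1(x)$, while honest play gives at most $\frac1w\sum_{x=t}^\beta\frac1x$. The difference is at least $(|\Delta(t,\beta)|-\eps L)/w$, which is positive by \eqref{eq:gap}.
\end{proof}

\subsection{Flooding the IDs}

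Say that an algorithm \emph{starts by flooding} if each agent sends its neighbors just its id in round~1, and just the set of its neighbors' ids in round~2. Such algorithms can be very far from the bound of Corollary~\ref{cor:main}.

\begin{proposition}\label{prop:flood}
Let $\beta=L\ge10^6$ and $t\le L-2L^{3/4}$. If some agent of degree $2$ believes that the other agents form a clique, then no $\eps$-fair algorithm that starts by flooding is in equilibrium.
\end{proposition}

\begin{proof}
This agent replaces itself by a path between its two neighbors. Its messages in rounds 1 and 2 name only the first two and the last two nodes of the path, so it needs its own id and three fake ones. After round~2 it knows every id in use. If its three fake ids are free, it inserts all remaining free ids in the middle of the path. The first two rounds agree with an honest run on the resulting network of $L$ nodes, and it continues that run.

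Put $j=L-x$ and $J=L-t$. The agent wins with probability at least
\[
\frac{1-\eps}{J+1}\sum_{x=t}^Lp_3(x)\frac{L-x+1}L
\ge\frac{1-\eps}{J+1}\sum_{j=0}^J\frac{(j+1)j(j-1)(j-2)}{L^4}.
\]
The right side equals $(1-\eps)(J+2)J(J-1)(J-2)/(5L^4)$, which is at least $J^4/(6L^4)$. If $t\ge L/2$, this is at least $8/(3L)$, while honest play gives at most $2/L$. If $t<L/2$, it is at least $1/96$, while honest play gives at most $2H_L/L<1/96$.
\end{proof}

\section{Leader Election}\label{sec:le}

In this section $L\ge10^6$. In Sections \ref{sec:blocks}--\ref{sec:ids} we also assume $t\ge L/5$. Claim~\ref{cl:range} will show that this follows from the hypotheses of Theorem~\ref{thm:main}(b). Fix a prime $q$ with $L^2<q\le2L^2$, and let
\[
Q=\lceil2L^2/\eps\rceil,\qquad K=\lceil17\ln L\rceil+1 .
\]
Since $L\ge10^6$ and $17\ln(9/8)>2$, we have
\begin{equation}\label{eq:K}
K^2+1\le L/10,\qquad(8/9)^{K-1}\le L^{-2}.
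\end{equation}
In particular, $K\le t-1$.

\subsection{Building Blocks}\label{sec:blocks}

\paragraph{Publish.}
Every agent holds a record whose first field is called its \emph{tag}. For $L$ rounds, each agent sends all records it knows to all its neighbors. In one more round, neighbors compare their final sets. An agent aborts if a neighbor's set differs from its own, or if two different records in its set have the same tag.

The honest agents induce a connected graph. Hence, unless one of them aborts, they all end with the same set, and this set contains the record of every honest agent.

\paragraph{Transmit.}
This block is used once the agents agree on a map of the network with $N$ nodes. It carries a value $\mu\in\F_q$ from a sender to a receiver, both known to everyone, in $N$ rounds.

In the first round, every node sends a fresh uniform element of $\F_q$, called a \emph{pad}, to each neighbor. Node $v$ sets $\sigma_v$ to be the sum of the pads it received minus the sum of the pads it sent. The sender also adds $\mu$ to its $\sigma_v$.

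The values are then summed along a canonical spanning tree of the map, rooted at the receiver. In round $N+1-k$, a node $v$ of depth $k\ge1$ sends its parent $\sigma_v$ plus the values received from its children. The receiver adds its own $\sigma_v$ to the values from its children, and the result is the \emph{delivered} value. Missing or malformed messages are read as $0$. If everyone is honest, the pads cancel and $\mu$ is delivered.

\subsection{The Algorithm}\label{sec:alg}

Each agent acts as follows. Outside Transmit, it aborts on a missing or malformed message.

\begin{enumerate}
\item \textbf{Tags.} Draw a uniform tag from $\{1,\dots,Q\}$ and send it to all neighbors in round~1. Abort unless the received tags differ from each other and from your own. Call the set of received tags your \emph{list}, and send it to all neighbors in round~2.

\item \textbf{Map.} Publish your tag and list. Abort unless both of the following hold.
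\begin{itemize}
\item The lists are the adjacency lists of a simple undirected $2$-connected graph $\widehat G$ on the published tags, whose number of nodes $N$ lies in $[t,\beta]$.
\item On each of your links, the list received in round~2 is the published list of the tag received in round~1.
\end{itemize}
Number the nodes of $\widehat G$ by $1,\dots,N$ in order of their tags.

\item \textbf{Share.} Node $i$ draws $r_i$ uniformly from $\{0,\dots,N-1\}$ and forms the \emph{secret} $s_i=N(\mathit{id}_i-1)+r_i$. It draws a uniform polynomial $f_i$ over $\F_q$ of degree at most
\[
D=N-t+1
\]
subject to $f_i(0)=s_i$. For all pairs $i\ne j$, one at a time in lexicographic order, the share $f_i(j)$ is transmitted from $i$ to $j$.

\item \textbf{Exchange.} Run passes $k=1,\dots,K$. In pass $k$, for $i=1,\dots,N$ in turn, $\mathit{id}_i$ is transmitted from $i$ to $i+k$, with node numbers taken cyclically.

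\item \textbf{Open.} Publish your tag and polynomial. Abort unless the records give exactly one polynomial $f_i$ for each node of $\widehat G$, with degree at most $D$ and $0\le f_i(0)<NL$. Decode $(\mathit{id}_i,r_i)$ from $f_i(0)$. Abort if two ids coincide, or if a value delivered to you in Step 3 or 4 disagrees with the published data. Output $1$ if your number is $1+(\sum_ir_i\bmod N)$, and $0$ otherwise.
\end{enumerate}

There are $O(N^2)$ transmissions of $N$ rounds each, so the cost is as stated in Theorem~\ref{thm:main}.

If two honest agents draw the same tag, then some honest agent aborts, whatever a cheater does. Indeed, if none has aborted before Step~5, the two publish records with equal tags and different secrets. If all agents are honest and their tags are distinct, then $\widehat G$ is a copy of $G$ and the leader is uniform. So in an honest run with $n=x$, each agent wins with probability exactly $\rho(x)/x$, where
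\[
\rho(x)=\prod_{i=1}^{x-1}\Big(1-\frac iQ\Big)\ge1-\eps .
\]
The algorithm is therefore $\eps$-fair.

\subsection{The Number of Duplications}

Fix the cheater's coins, so that its strategy is deterministic. We may assume that its messages in rounds 1 and 2 are well formed, since otherwise it cannot win. Let $T$ be the set of tags it sends in round~1, and $R$ the set of tags it receives in that round. We say that its play has
\begin{itemize}
\item \emph{type 1} if $|T|=1$;
\item \emph{type 2} if $|T|=2$ and every list it sends in round~2 is contained in $T\cup R$;
\item \emph{type 3} otherwise.
\end{itemize}
Let $E$ be the event that the honest tags are distinct and none of them lies in $T$. Suppose that $E$ holds and no honest agent aborts in Steps 1 and 2. Then the honest agents agree on $\widehat G$ and form $n-1$ of its nodes. We let $A$ be the set of the other nodes and put $M=|A|$, so that
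\begin{equation}\label{eq:N}
N=n-1+M\le\beta .
\end{equation}

\begin{lemma}\label{lem:types}
If $E$ holds and no honest agent aborts in Steps 1 and 2, then $M=1$ in type 1, $M=2$ in type 2, and $M\ge3$ in type 3. If the type is 1 and $E$ fails, then some honest agent aborts.
\end{lemma}

\begin{proof}
Each tag of $T$ appears in an honest list, so $T\subseteq A$. An edge of $\widehat G$ between $A$ and an honest node appears in that node's list, so it joins $T$ to $R$.

In type 1, if $A\ne T$, then the single node of $T$ separates $A\setminus T$ from the honest nodes. This contradicts $2$-connectivity. In type 2, the second check of Step~2 shows that all neighbors of $T$ lie in $T\cup R$. Then no edge leaves $A\setminus T$, so this set is empty. In type 3, either $|T|\ge3$, or $|T|=2$ and the same check shows that $T$ has a neighbor outside $T\cup R$. Such a neighbor is not honest, so $M\ge3$ in both cases.

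Now let $T=\{\tau\}$ and suppose that $E$ fails. We have already seen that equal honest tags cause an abort. So assume that they are distinct and that an honest agent $v$ has tag $\tau$. If $v$ is adjacent to the cheater, it receives its own tag and aborts. Otherwise take a neighbor $u$ of the cheater. If $u$ is adjacent to $v$, it receives $\tau$ twice and aborts. If it is not, then $u$ lists the tag of $v$, but $v$ does not list the tag of $u$. This causes an abort in Step~2.
\end{proof}

\subsection{The Choice of IDs}\label{sec:ids}

In this subsection we fix the topology, with $n=x$, together with all honest tags and the cheater's coins. These determine Steps 1 and 2. We assume that $E$ holds and that no honest agent aborts in those steps. The honest agents have not yet used their ids, so these are still uniformly distributed.

The \emph{trace} of an initial segment of the transmissions in Steps 3 and 4 consists of all messages the cheater receives during the segment, together with the values delivered from senders in $A$ to honest receivers.

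\begin{lemma}\label{lem:privacy}
Given the honest polynomials, the distribution of the trace of a fixed initial segment depends only on the values that honest senders transmit to receivers in $A$ during that segment.
\end{lemma}

\begin{proof}
We use induction on the number of transmissions. In a transmission, the honest agents use only fresh pads and, if the sender is honest, the value $\mu$. It therefore suffices to show that when both sender and receiver are honest, the distribution of the messages received by the cheater does not depend on $\mu$.

The pads on the cheater's links do not depend on $\mu$. Take a spanning tree of the honest agents, rooted at the receiver. Fix all pads except those sent from a child to its parent in this tree. The pad sent by $v$ appears in $\sigma_v$ with coefficient $-1$, and otherwise only in the value of the parent of $v$. Hence the map from the unfixed pads to the vector
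\[
(\sigma_v:\ v\text{ honest and not the receiver})
\]
is a triangular affine bijection. This vector is therefore uniform, whatever $\mu$ and the fixed pads are. The receiver sends nothing after the first round. So all later messages to the cheater are functions of this vector and of the cheater's own messages.
\end{proof}

By \eqref{eq:N} and $x\ge t$, we have $M\le N-t+1=D$. For any fixed $f_i(0)$, the values of $f_i$ at $D$ or fewer nonzero points are independent and uniform, by interpolation. Consequently,
\begin{equation}\label{eq:hide}
\text{the shares sent by honest nodes to $A$ are jointly independent of the honest secrets.}
\end{equation}

\begin{lemma}\label{lem:small}
If $M\le t-2$, then the cheater wins with probability at most $g_{M-1}(x)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:privacy} and \eqref{eq:hide}, the trace of Step~3 is independent of the honest secrets. Condition on this trace.

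There are $N-M\ge D+1$ honest nodes, and each holds a delivered share from every $i\in A$. At most one polynomial of degree at most $D$ agrees with these shares. Unless it exists and is published as $f_i$, an honest agent aborts. Thus the trace fixes the only pairs $(\mathit{id}_i,r_i)$, $i\in A$, with which the cheater can win.

These $M$ ids must be distinct, so at least $M-1$ of them differ from the cheater's real id. They avoid the honest ids with probability at most $p_{M-1}(x)$. Given the honest ids as well, the honest $r_i$ are still independent and uniform. So the node $1+(\sum_ir_i\bmod N)$ lies in $A$ with probability $M/N$. A win requires both events, and $p_{M-1}(x)M/N=g_{M-1}(x)$.
\end{proof}

\begin{lemma}\label{lem:large}
If $M\ge t-1$, then the cheater wins with probability at most $L^{-2}$.
\end{lemma}

\begin{proof}
We first find a moment at which the cheater has given away many ids and received few.

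\begin{claim}\label{cl:ring}
There is a point in Step~4, determined by $N$ and $A$, by which at least $K$ nodes of $A$ have been senders to honest receivers in Step~4, and at most $K^2$ honest nodes have been senders to receivers in $A$ in Step~4.
\end{claim}

\begin{proof}
In the cyclic order $1,\dots,N$, the set $A$ consists of $b\ge1$ maximal arcs, separated by $b$ honest arcs.

Suppose that $b\ge K$. In the first pass, the transmissions leaving $A$ alternate with those entering $A$. Stop after the $K$-th one that leaves $A$. At most $K$ have entered $A$ by then.

Suppose that $b<K$, and stop at the end of Step~4. A node has sent to the other side exactly when it is among the last $K$ nodes of its arc. There are at most $bK\le K^2$ such honest nodes. In $A$ there are at least $\min(M,K)=K$ of them.
\end{proof}

Let $W$ be the set of honest nodes counted in the claim. By Lemma~\ref{lem:privacy} and \eqref{eq:hide}, the trace up to this point depends on the honest secrets only through the ids of $W$. Condition on these ids and on the trace. The other honest ids are then uniformly distributed among $L-1-|W|$ candidate values, of which $L-x$ remain unused.

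The trace contains the values delivered from $K$ different nodes of $A$. By the checks in Step~5, the cheater can win only if they are distinct ids that no honest agent holds. In that case at least $K-1$ of them are candidate values, and these must all be unused. Using $x\ge L/5$ and \eqref{eq:K}, the probability of this is at most
\[
\Big(\frac{L-x}{L-1-|W|}\Big)^{K-1}\le\Big(\frac{0.8L}{0.9L}\Big)^{K-1}\le L^{-2}.\qedhere
\]
\end{proof}

\subsection{Limited Duplications}

In type 3 the cheater may choose $M$ after it has learned $n$. By the last two lemmas, its payoff when $n=x\le\beta-1$ is at most
\[
h(x)=\max\Big\{L^{-2},\ \max_{m\ge2}g_m(x)\Big\}.
\]
The Limited Duplications property of \cite{BSW} concerns one value of $m$, used for all $x$. We need a stronger statement, in which the maximum is taken inside the sum.

\begin{lemma}\label{lem:informed}
Suppose that $\Delta(t,\beta)\ge0$, and that $\beta\ge t+4$ or $t\ge0.34L$. Then $t\ge L/5$ and
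\[
\sum_{x=t}^{\beta-1}h(x)\le\sum_{x=t}^{\beta-1}g_1(x).
\]
\end{lemma}

\begin{proof}
We begin by locating $t$ and $\beta$.

\begin{claim}\label{cl:range}
If $t<0.34L$, then $\beta\ge0.65L$ and $t\ge0.203L$.
\end{claim}

\begin{proof}
Here $\beta\ge t+4$. Let $a_x=(L+1-2x)/(x+1)$ be the terms of the last sum in \eqref{eq:delta}, and suppose that $\beta<0.65L$. Pair each negative term $a_x$ with $a_{x'}$, where $x'=L+1-x$. Then $t+3<0.35L<x'<x$ and $a_x+a_{x'}\ge0$. Hence
\[
\sum_{x=t}^{\beta-1}a_x\ge a_t+\dots+a_{t+3}\ge\frac{4(L-5-2t)}{t+4}.
\]
For $t\ge20$ the right side is at least $4(0.32L-5)/(1.2t)$. For $3\le t<20$ it is at least $12(L-45)/(7t)$. Both exceed $L/t$, which gives $\Delta(t,\beta)<0$, a contradiction.

So $\beta\ge0.65L$, and $a_x<0$ for all $x\ge\beta$. It follows that $\Delta(t,L)\ge\Delta(t,\beta)\ge0$. Theorem~\ref{thm:threshold} now gives $t\ge cL-1\ge0.203L$.
\end{proof}

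Put $y_x=(x-1)/(L-1)$. Since $p_m(x)\le(1-y_x)^m$, for $m\ge1$ we have
\begin{equation}\label{eq:gm}
g_m(x)\le\frac{(m+1)(1-y_x)^m}{x+1},
\end{equation}
with equality for $m=1$. The numerator does not increase from $m$ to $m+1$ when $y_x\ge1/(m+2)$.

If $t\ge0.34L$, then $y_x\ge1/3$ throughout, so $g_m(x)\le g_1(x)$ for all $m\ge2$. Also $g_1(x)>L^{-2}$ for $x\le L-1$. The lemma then holds term by term.

Now let $t<0.34L$. By Claim~\ref{cl:range}, $0.2\le y_t\le0.34$ and $y_\beta\ge0.64$. Among $m\ge2$, the numerator in \eqref{eq:gm} is largest at $m=3$ when $\frac15\le y_x\le\frac14$, and at $m=2$ when $y_x\ge\frac14$. Define
\[
\psi(y)=\frac{\max\{3(1-y)^2,\,4(1-y)^3\}-2(1-y)}y=
\begin{cases}
2/y-10+12y-4y^2,&\frac15\le y\le\frac14,\\[2pt]
1/y-4+3y,&\frac14\le y\le1 .
\end{cases}
\]
Then \eqref{eq:gm} gives
\[
h(x)-g_1(x)\le\frac{\psi(y_x)}{L-1}\cdot\frac{x-1}{x+1}+L^{-2}.
\]
On $[\frac15,1]$ we have $|\psi|\le3$, and $\psi$ is $40$-Lipschitz. Sum over $t\le x\le\beta-1$. Dropping the factors $\frac{x-1}{x+1}$ changes the total by at most $30/L$. Replacing the resulting Riemann sum by its integral changes it by at most $40/L$. Therefore
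\[
\sum_{x=t}^{\beta-1}\big(h(x)-g_1(x)\big)\le\int_{y_t}^{y_\beta}\psi(y)\,dy+\frac{71}L .
\]
The function $\psi$ is nonnegative on $[\frac15,\frac13]$ and nonpositive on $[\frac13,1]$. So the integral is at most the sum of the following three:
\begin{align*}
\int_{1/5}^{1/4}\psi&=2\ln\tfrac54-\tfrac{2251}{6000}<0.0712,\\
\int_{1/4}^{1/3}\psi&=\ln\tfrac43-\tfrac{25}{96}<0.0273,\\
\int_{0.34}^{0.64}\psi&=\ln\tfrac{32}{17}-0.759<-0.1264 .
\end{align*}
Their sum is below $-0.027$, while $71/L<0.001$.
\end{proof}

\subsection{Equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Lemma~\ref{lem:informed} gives $t\ge L/5$, so the preceding lemmas apply. Fairness and cost were shown in Section~\ref{sec:alg}. An agent that follows the algorithm wins with probability
\[
U=\frac1w\sum_{x=t}^\beta\frac{\rho(x)}x\ \ge\ \frac1w\sum_{x=t}^\beta\frac1x-\eps .
\]
It suffices to show that no deterministic strategy does better. Such a strategy fixes the set $T$ in advance.

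Suppose that $|T|=1$. Given any topology with $n=x$, the event $E$ has probability exactly $\rho(x)$. By Lemma~\ref{lem:types}, the cheater can win only if $E$ holds and $M=1$. By Lemma~\ref{lem:small}, it then wins with probability at most $1/x$. Its payoff is at most $U$.

Suppose that $|T|\ge2$. A union bound gives $\Pr[\text{not }E]\le2L^2/Q\le\eps$. The type is 2 or 3, and it is determined by the tags that arrive on the cheater's links in round~1. These tags are independent and uniform whatever the topology is. Hence $n$ remains uniform on $\{t,\dots,\beta\}$ after conditioning on the type.

Consider any topology with $n=x$ and any honest tags satisfying $E$. If no honest agent aborts in Steps 1 and 2, then $M\ge2$, and \eqref{eq:N} forces $x\le\beta-1$. By Lemmas \ref{lem:types}, \ref{lem:small} and \ref{lem:large}, the cheater wins with probability at most $g_1(x)$ in type 2, and at most $h(x)$ in type 3. Averaging over $x$ separately for each type and applying Lemma~\ref{lem:informed}, we bound its payoff by
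\[
\eps+\frac1w\sum_{x=t}^{\beta-1}g_1(x)\ \le\ U+2\eps-\frac{\Delta(t,\beta)}w .
\]
By \eqref{eq:gap}, $\Delta(t,\beta)/w>1/(L\,(L+1)!)\ge2\eps$. So the payoff is less than $U$.

Finally, if tags are uniform real numbers in $[0,1]$, then $\rho(x)=1$ and $\Pr[E]=1$. The same proof applies with $\eps=0$, and its last step needs only $\Delta(t,\beta)\ge0$.
\end{proof}

\section{Threshold Bounds}\label{sec:bounds}

We now prove Theorem~\ref{thm:threshold}. Let $L\ge10^6$ and write $\Delta(t)=\Delta(t,L)$. Since $\frac{L+1-2x}{x+1}=\frac{L+3}{x+1}-2$, Equation~\eqref{eq:delta} becomes
\begin{equation}\label{eq:harm}
(L-1)\Delta(t)=2(L-t)+\frac{L-1}t-(L+3)(H_L-H_t).
\end{equation}
Thus $t^*(L)$ is the least $t\ge3$ with $\Delta(t)>0$. The next two lemmas give the two parts of the theorem.

\subsection{Linear Threshold}

\begin{lemma}\label{lem:sign}
$\Delta(t)<0$ for $3\le t<t^*(L)$, and $\Delta(t)>0$ for $t^*(L)\le t\le L$.
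\end{lemma}

\begin{proof}
As in \cite[Claim~1]{BSW}, for $t<L$ we have
\[
\Delta(t)-\Delta(t+1)=\frac1t-g_1(t)=\frac{(t-1)(2t+1-L)}{t(t+1)(L-1)} .
\]
So $\Delta(t)<\Delta(t+1)$ for $t<(L-1)/2$, and $\Delta(t)\ge\Delta(L)=1/L$ for $t\ge(L-1)/2$. The values of $t$ with $\Delta(t)>0$ therefore form an interval ending at $L$.

It remains to exclude $\Delta(t)=0$ for $t\le L/2$. For $L\ge11$ there are at least two primes in $(L/2,L]$ \cite{Ramanujan}. Their product exceeds $L+3$, so one of them, say $p$, does not divide $L+3$. The only multiple of $p$ in $(t,L]$ is $p$ itself. Hence $(L+3)(H_L-H_t)$ has $p$ in its reduced denominator. The other terms on the right of \eqref{eq:harm} do not, so $\Delta(t)\ne0$.
\end{proof}

\subsection{The Value of the Threshold}

\begin{lemma}
$\lceil cL-\delta-100/L\rceil\le t^*(L)\le\lceil cL-\delta+100/L\rceil$.
\end{lemma}

\begin{proof}
Let $t=cL+s$ be an integer with $|s|\le2$. Since $1/c^2<24.3$,
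\[
\Big|\ln\frac Lt-\ln\frac1c+\frac s{cL}\Big|\le\frac{50}{L^2},\qquad
\Big|\frac1t-\frac1{cL}\Big|\le\frac{50}{L^2}.
\]
We use the standard estimate $0<\ln k+\gamma+\frac1{2k}-H_k<\frac1{12k^2}$, where $\gamma$ is Euler's constant. Together with $\ln(1/c)=2(1-c)$, it gives
\[
\Big|H_L-H_t-2(1-c)+\frac{2s+1-c}{2cL}\Big|\le\frac{78}{L^2}.
\]
Multiplying by $L+3$ and using $|2s+1-c|/(2c)<12$, we get
\[
\Big|(L+3)(H_L-H_t)-2(1-c)(L+3)+\frac{2s+1-c}{2c}\Big|\le\frac{115}L .
\]
Also $|(L-1)/t-1/c|\le55/L$. Substituting in \eqref{eq:harm}, we find that $(L-1)\Delta(t)$ is within $170/L$ of
\[
-2s+\frac1c-6(1-c)+\frac{2s+1-c}{2c}=\Big(\frac1c-2\Big)(s+\delta).
\]
Since $1/c-2>2.9$, the sign of $\Delta(t)$ is that of $s+\delta$ whenever $|s+\delta|\ge100/L$. So $\Delta$ is positive at $\lceil cL-\delta+100/L\rceil$ and negative at $\lceil cL-\delta-100/L\rceil-1$, both of which have $|s|\le2$. Lemma~\ref{lem:sign} completes the proof.
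\end{proof}

\section{Conclusions and Future Work}

For $L\ge10^6$ and a uniform prior on $[t,L]$, the threshold for synchronous fair Leader Election against one cheater is set by the simplest attack, a single duplicate with a blindly chosen id. Adaptive choices can be far more profitable when ids are flooded. Once the algorithm controls the order in which information is released, they do not move the threshold at all.

Several questions remain.

\begin{enumerate}
\item With finite messages our algorithm fails with a tiny probability, because tags may collide. Can the threshold $t^*(L)$ be reached on all $2$-connected networks with finite messages and no failures?

\item Lemmas \ref{lem:types}--\ref{lem:large} do not use the distribution of $n$, but Lemma~\ref{lem:informed} does. Is there a prior for which adaptivity raises the threshold of every algorithm?

\item We treated only Leader Election. The adaptive threshold of Knowledge Sharing, the other problem studied in \cite{BSW}, is left open.

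\item The first two rounds rely on simultaneous messages and on there being one cheater. What is the threshold in asynchronous networks, or against coalitions?
\end{enumerate}

\end{document}
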